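# The Logic of Statistical Learning with an Almost-Sure Convergence Operator Is Not Recursively Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Rafiee Rad and Smets model an agent who ranks probability distributions by plausibility and reweights them as she samples. They prove that her beliefs converge almost surely to the truth, and they begin to develop a dynamic doxastic logic for this process. We show that such a logic cannot be both recursively axiomatized and complete once it contains the operator "almost surely, from some point on", with which their convergence theorem is stated. With just two outcomes, and without nesting this operator, the valid formulas are not recursively enumerable. This remains true over finite models with full-support distributions and positive polynomial plausibility maps. With three or more outcomes, and with nesting allowed, validity is $\Pi^1_1$-complete. This remains true when plausibility is fixed to be Shannon entropy and only the set of possible distributions varies.

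## 1 Introduction

The aim of this paper is to find out how much of the theory of learning by plausibility maximization can be captured in a proof system. Consider an agent tossing a coin of unknown bias. In the model of Baltag, Rafiee Rad and Smets [3, 4], she entertains a set of possible biases, each with a plausibility. After every toss she multiplies these plausibilities by the likelihoods, and she believes whatever holds of all sufficiently plausible biases. The main theorem of [3] says that, if the true distribution is possible and has positive plausibility, then almost surely her beliefs eventually stay arbitrarily close to it.

That paper also introduces a logic, with linear inequalities, knowledge, conditional belief and updates, and lists some of its valid principles. Each formula looks only a bounded number of observations ahead. To state the convergence theorem, we add an operator $L\varphi$, read "almost surely, $\varphi$ holds after every sufficiently long sample". One might expect this to be harmless. The operator is qualitative, the samples are i.i.d., and the language has a single agent and no propositional variables ranging over arbitrary sets of worlds.

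We prove two lower bounds for the extended language.

1. *A single coin already rules out a recursive axiomatization* (Theorem 1). Hilbert's tenth problem reduces to satisfiability of formulas in which $L$ is never nested. The models needed are finite, with a plausibility map chosen to suit the instance.
2. *For an urn with at least three colours, validity is $\Pi^1_1$-complete* (Theorem 2). Here $L$ is nested and the models are countably infinite. The lower bound holds for each fixed continuous plausibility map that is positive on the full-support distributions.

The first result rests on a simple observation. The frequency of Heads equals the true bias *exactly*, infinitely often, if and only if the bias is rational. Recurring ties in plausibility therefore test for rationality. Since likelihoods also involve logarithms, this is enough to define the integers. The second result uses the fact that conditional beliefs settle on the closest candidates in Kullback–Leibler divergence. With three outcomes, this geometry can force an infinite computation into the set of possible worlds.

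Section 2 fixes notation and recalls the results we use. Section 3 introduces the operator $L$. Sections 4 and 5 treat the coin and the urn, and Section 6 compares the results with earlier work. The longer proofs are in the Appendix.

## 2 Preliminaries and Notation

Let $O=\{o_1,\dots,o_n\}$ with $n\ge2$, and let $M_O$ be the simplex of distributions on $O$. We write $\mu_i$ for $\mu(o_i)$ and $\hat\mu$ for the i.i.d. measure on observation streams $\omega\in O^{\mathbb N}$. The first $m$ observations of $\omega$ form the sample $\omega^m$. A distribution has *full support* if all its coordinates are positive.

**Example 1.** For a coin, $O=\{H,T\}$, and we identify a distribution with its probability $z$ of Heads.

**Example 2.** For an urn with three colours, $M_O$ is a triangle with points $x=(x_1,x_2,x_3)$.

The Kullback–Leibler divergence is $D(\nu\|x)=\sum_i\nu_i\log(\nu_i/x_i)$. For two coins $r,r'\in(0,1)$ we write it as

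$$d(r\|r')=\int_r^{r'}\frac{t-r}{t(1-t)}\,dt .$$

We use three elementary properties.

- **(d1)** $d(r\|r')$ increases strictly as $r'$ moves away from $r$ in either direction.
- **(d2)** If $a<b$, then $d(r\|a)-d(r\|b)$ is strictly increasing in $r$.
- **(d3)** $\displaystyle \max\Big\{2,\frac1{2\max(r,r')}\Big\}(r-r')^2\le d(r\|r')\le\frac{(r-r')^2}{r'(1-r')}$.

The lower bounds in (d3) follow from the integral, and the upper bound from $\log y\le y-1$.

**Proposition 1.** The following are known.

1. An event invariant under finite permutations of an i.i.d. sequence has probability 0 or 1.
2. A random walk with bounded, non-constant, mean-zero i.i.d. steps is almost surely unbounded above and below. If its steps are integers, it almost surely returns to its starting point infinitely often.
3. The set of integer polynomials with no zero in positive integers is not recursively enumerable.
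4. It is $\Sigma^1_1$-complete to decide whether a finite set of Wang tiles can tile $\mathbb N\times\mathbb N$ with a designated tile occurring infinitely often in the first column.

**Proof.** See [7] for (1) and (2), [10] for (3), and [9] for (4). ∎

## 3 A Logic with Almost-Sure Convergence

Following [3], a *model* is a pair $\mathcal M=(M,pla)$, where $M\subseteq M_O$ is a set of *worlds* and $pla:M_O\to[0,\infty)$ is continuous. In [3] the map is also asked to be continuously differentiable. Our results hold with or without that requirement. For a finite sample $\sigma$, put

$$pla_\sigma(\mu)=pla(\mu)\prod_i\mu(\sigma_i),\qquad \mathcal M^\sigma=(M,pla_\sigma).$$

The atomic formulas are rational linear inequalities in the terms $w(o)$, where $w(o)$ denotes $\mu(o)$ at the world $\mu$. Write $\|\varphi\|$ for the set of worlds satisfying $\varphi$. Besides the Boolean connectives, the language of [3] has the following operators.

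- $K\varphi$ holds iff $\|\varphi\|=M$.
- $B(\varphi\mid\psi)$ holds iff there is $\mu\in\|\psi\|$ such that every $\nu\in\|\psi\|$ with $pla(\nu)\ge pla(\mu)$ lies in $\|\varphi\|$. We write $B\varphi$ for $B(\varphi\mid\top)$.
- $B(\varphi\mid o)$ is defined like $B\varphi$, with the worlds ranked by $pla_o$.
- $[o]\varphi$ holds at $\mu$ iff $\mathcal M^o,\mu\models\varphi$.
- $[\psi]\varphi$ holds at $\mu$ iff $\mu\notin\|\psi\|$ or $(\|\psi\|,pla),\mu\models\varphi$.

Our lower bounds use neither $B(\varphi\mid o)$ nor $[\psi]\varphi$.

**Definition 1 (Convergence operator).** We add formulas $L\varphi$, with

$$\mathcal M,\mu\models L\varphi\iff\hat\mu\big(\{\omega:\exists N\,\forall m\ge N\ \ \mathcal M^{\omega^m},\mu\models\varphi\}\big)=1.$$

The convergence theorem of [3] now says that $\alpha\to LB\alpha$ holds at every world of positive plausibility, whenever $\alpha$ is a conjunction of strict linear inequalities.

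We use the abbreviations

$$\varphi\succ\psi:=B(\neg\psi\mid\varphi\vee\psi),\qquad \varphi\approx\psi:=\neg(\varphi\succ\psi)\wedge\neg(\psi\succ\varphi),\qquad \varphi\lhd\psi:=L(\varphi\succ\psi).$$

Thus $\varphi\succ\psi$ holds iff some $\varphi$-world is strictly more plausible than every $\psi$-world.

Call a formula *rigid* if sampling never changes its truth set. Linear inequalities are rigid. By the next lemma, so is any Boolean combination of inequalities and $L$-formulas that can hold only at full-support worlds.

**Lemma 1.** If $\mu$ has full support, then $\mathcal M,\mu\models L\varphi$ iff $\mathcal M^\sigma,\mu\models L\varphi$.

**Proof.** Updates commute, so the event $E$ in Definition 1 is invariant under finite permutations. Hence $\hat\mu(E)\in\{0,1\}$. The right-hand side says that $E$ has probability 1 conditional on the stream beginning with $\sigma$, and this condition has positive probability. ∎

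Let $\varphi^+$ be the set of $\varphi$-worlds of positive plausibility, and put

$$\delta(\nu,\varphi)=\inf\{D(\nu\|x):x\in\varphi^+\},\qquad\inf\emptyset=\infty .$$

The following is a plausibilistic version of Berk's theorem [5].

**Lemma 2.** Let $\varphi,\psi$ be rigid and $\nu\in M$.

1. If $\delta(\nu,\varphi)<\delta(\nu,\psi)$, then $\nu\models\varphi\lhd\psi$.
2. If $\nu\models\neg L\neg(\varphi\succ\psi)$, and in particular if $\nu\models\varphi\lhd\psi$, then $\delta(\nu,\varphi)\le\delta(\nu,\psi)$.

**Proof.** Put $h(f,x)=-\sum_if_i\log x_i$, so that $h(\nu,x)-D(\nu\|x)$ does not depend on $x$. For (1), choose $x\in\varphi^+$, $\eta\in(0,1)$ and $c<\infty$ with

$$h(\nu,x)+2\eta<c\le(1-\eta)h(\nu,y)\quad\text{for all }y\in\psi^+ .$$

Almost surely the frequency vectors $f_m$ converge to $\nu$ and vanish wherever $\nu$ does. So eventually $f_m\ge(1-\eta)\nu$ coordinatewise, and $h(f_m,x)<c-\eta$. The updated plausibility of $x$ is then at least $pla(x)e^{-m(c-\eta)}$. That of every $\psi$-world is at most $(\max pla)e^{-mc}$. This proves (1).

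For (2), apply (1) with the formulas exchanged, noting that $\varphi\succ\psi$ and $\psi\succ\varphi$ are incompatible. ∎

The last lemma lets us work with the smallest number of outcomes. Let $O_0=\{o_1,\dots,o_k\}\subseteq O$. Let $e:M_{O_0}\to M_O$ divide the probability of $o_1$ equally among $o_1,o_{k+1},\dots,o_n$. Note that $e$ preserves full support.

**Lemma 3.** From a formula $\varphi$ over $O_0$ one can compute a formula $\varphi'$ over $O$, with the same nesting of $L$, whose models are exactly the $(e(M),pla)$ for which $(M,pla\circ e)$ is a model of $\varphi$.

**Proof.** Replace $w(o_1)$ by $w(o_1)+w(o_{k+1})+\dots+w(o_n)$, and then conjoin $K(w(o_1)=w(o_{k+1})=\dots=w(o_n))$. Observing any of these outcomes multiplies the plausibility of $e(\mu)$ by $\mu_1/(n-k+1)$, and a constant factor does not affect truth. Merging these outcomes turns an $e(\mu)$-stream into a $\mu$-stream. The claim follows by induction on $\varphi$. ∎

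## 4 A Single Coin

**Theorem 1.** Let $n\ge2$. From an integer polynomial $p$ one can compute a formula $\varphi_p$, with no nested occurrences of $L$, such that the following are equivalent:

1. $p$ has a zero in positive integers;
2. $\varphi_p$ is satisfiable;
3. $\varphi_p$ holds in a finite model whose worlds have full support and whose plausibility map is a positive polynomial.

Hence, over any class of models containing those described in (3), the valid formulas are not recursively enumerable.

**Example 1 (continued).** Take two biases $0<a<b<1$ with the same positive plausibility. After $m$ tosses with $k$ Heads, they are tied iff $k/m=\theta$, where $\theta\in(0,1)$ is determined by

$$\theta\log\frac ba=(1-\theta)\log\frac{1-a}{1-b}.$$

Let $z$ be the true bias. If ties recur infinitely often with positive probability, then $\theta$ is rational, and $\theta=z$ by the law of large numbers. Conversely, if $\theta=z=P/Q$ with $P,Q$ integers, then $Qk-Pm$ is a mean-zero integer random walk. So ties recur infinitely often almost surely.

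We isolate the constraints that this example makes available.

**Definition 2 (Tie systems).** A *tie system* has finitely many indices $i=1,2,\dots$, with pairwise disjoint closed intervals $I_i\subset(0,1)$ having rational endpoints. Single points are allowed as intervals. Its unknowns are *biases* $z_i\in I_i$ and *weights* $\lambda_i>0$. It has finitely many constraints, of three kinds:

- **(E)** $\lambda_iz_i^k(1-z_i)^l=\lambda_jz_j^k(1-z_j)^l$, for given integers $k,l\ge0$. We call this a *tie at* $(k,l)$.
- **(G)** $\lambda_i>\lambda_j$.
- **(R)** $\lambda_i=\lambda_j$, $z_h\in\mathbb Q$, and $z_h\log\frac{z_j}{z_i}=(1-z_h)\log\frac{1-z_i}{1-z_j}$. Here $I_i$ must lie to the left of $I_j$.

**Proposition 2.** From a tie system one can compute a formula over $\{H,T\}$, with no nested $L$, with the following properties. If the formula is satisfiable, the system is solvable. If the system is solvable, the formula has a model as in Theorem 1(3).

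**Proof.** Choose an integer $N\ge2$ with all $I_i\subseteq[1/N,1-1/N]$. Put

$$a_i=2^{-N^{3i}},\qquad J_i=\big[\,1-2^{-N^{3i-1}},\ 1-2^{-N^{3i+1}}\,\big].$$

The points $a_i$ are distinct and below $1/N$. The intervals $J_i$ are disjoint and above $1-1/N$. Let $\alpha_i$ be the formula $w(H)\in I_i$, and let $\beta_i$ be $(w(H)=a_i)\succ(w(H)\in J_i)$. Our formula is the conjunction of:

- $\alpha_i\succ(w(H)=a_1)$ and $K(\alpha_i\to\neg L\beta_i\wedge\neg L\neg\beta_i)$, for each index $i$;
- $[H]^k[T]^l(\alpha_i\approx\alpha_j)$, for each constraint (E);
- $\alpha_i\succ\alpha_j$, for each constraint (G);
- $(\alpha_i\approx\alpha_j)\wedge K(\alpha_h\to\neg L\neg(\alpha_i\approx\alpha_j))$, for each constraint (R).

Suppose it holds in some model. Each $I_i$ then contains a world $z$. By Lemma 2, the two sides of $\beta_i$ have the same distance $\delta$ from $z$. This distance is finite, since otherwise all worlds on both sides have plausibility 0 and $\beta_i$ never changes its truth value.

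It follows that $a_i\in M$ and $d(z\|a_i)=d(z\|b_i)$, where $b_i$ is the infimum of the worlds of positive plausibility in $J_i$. By (d2), at most one $z$ satisfies this equation. So $I_i$ contains exactly one world $z_i$. Its weight $\lambda_i=pla(z_i)$ exceeds $pla(a_1)$, and is therefore positive. By Example 1, the remaining conjuncts now say exactly that the constraints hold.

Conversely, take a solution. If $s\ge1$ and $x$ is $2^{-s}$ or $1-2^{-s}$, then

$$s/N\le -z_i\log_2x-(1-z_i)\log_2(1-x)\le s .$$

By the intermediate value theorem, there is thus $b_i\in J_i$ with $d(z_i\|a_i)=d(z_i\|b_i)$. Let $M$ consist of all the $z_i,a_i,b_i$. Give $z_i$ plausibility $\lambda_i$, and give the other worlds a positive plausibility below every $\lambda_i$. By interpolation, these values are taken by a polynomial of the form $q^2+\varepsilon$ with $\varepsilon>0$.

Under $z_i$, the log-likelihood ratio of $a_i$ and $b_i$ is a non-constant mean-zero random walk. So $\beta_i$ almost surely changes its truth value infinitely often. The other conjuncts hold by the constraints and Example 1. ∎

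**Proposition 3.** From an integer polynomial $p$ one can compute a tie system that is solvable iff $p$ has a zero in positive integers.

**Proof.** See the Appendix. ∎

**Proof of Theorem 1.** For $n=2$, combine Propositions 2 and 3. For larger $n$, apply Lemma 3, composing the polynomial plausibility map with the linear map that merges the outcomes. Over any class as in the statement, $\neg\varphi_p$ is valid iff $p$ has no zero in positive integers. Proposition 1(3) finishes the proof. ∎

The number of worlds in the model just built is computable from $p$. The undecidability comes entirely from the real parameters of these finitely many worlds.

## 5 An Urn with Three Colours

With a third outcome we can fix the plausibility map in advance, and we can determine the exact complexity.

**Theorem 2.** Let $n\ge3$, and let $pla_0$ be a continuous plausibility map that is positive at all full-support distributions. Over any class of models containing $(M,pla_0)$ for every countable $M$, validity is $\Pi^1_1$-hard.

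Validity is $\Pi^1_1$-complete over each of the following classes: all models, all models with continuously differentiable plausibility, and all models with Shannon entropy as plausibility.

**Proof.** See the Appendix. ∎

**Example 2 (continued).** The lines $x_1=\frac12+\eta$ and $x_1=\frac12-\eta$ are equally far, in divergence, from every point on the middle line $x_1=\frac12$. Which of the two an agent at that point eventually prefers depends on where the possible worlds sit on them. So $L$-formulas can attach labels to the worlds on the middle line. The proof uses three further lines to arrange these labelled worlds into a sequence in which position $t$ can inspect positions $t+1$ and $2t$.

This leads to the following problem.

**Definition 3 (Doubling problem).** An instance consists of a finite alphabet $\Sigma$, subsets $I,F\subseteq\Sigma$, and binary relations $\mathrm{Succ},\mathrm{Dbl}$ on $\Sigma$. A solution is a word $\gamma_1\gamma_2\cdots$ such that:

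- $\gamma_1\in I$;
- $(\gamma_t,\gamma_{t+1})\in\mathrm{Succ}$ and $(\gamma_t,\gamma_{2t})\in\mathrm{Dbl}$ for all $t\geq 1$;
- $\gamma_t\in F$ for infinitely many $t$.

**Lemma 4.** Solvability of the doubling problem is $\Sigma^1_1$-hard.

**Proof.** See the Appendix. That successor and doubling together cause high undecidability is known, for instance from real-time logic [2]. We include a proof of the form we need. ∎

## 6 Conclusion and Comparison with Other Work

The framework and the convergence theorem are due to Baltag, Rafiee Rad and Smets [3, 4]. We have shown that, once their language is extended with the operator used to state that theorem, every sound recursive proof system is incomplete. This holds even for finite sets of hypotheses of positive plausibility, where the agent almost surely identifies the truth after finitely many observations. We know of no earlier lower bound for this extension. Both theorems use $L$, and we make no claim about the language without it.

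The atomic formulas come from the decidable logic of Fagin, Halpern and Megiddo [8]. High undecidability is known for first-order probability logic [1], for iterated public announcements [12], and for probabilistic computation tree logic [6]. Undecidability is also known for model checking some probabilistic temporal-epistemic logics [11]. In those settings a reduction can use first-order structures, Kripke frames or Markov chains of its choice. Here the stochastic process is always i.i.d. on a fixed alphabet, and a world is nothing more than a distribution.

The closest technical precedent is the logic of comparative similarity of Sheremet, Tishkovsky, Wolter and Zakharyaschev [14, 15]. They prove its undecidability over subspaces of the real line using Diophantine equations. By Lemma 2, our $\lhd$ behaves like their "closer" operator, and the use of distance comparisons to pin down points and sequences follows their approach. Their language has variables for arbitrary sets of points. In Theorem 2 we have to simulate such variables, and to work with an asymmetric divergence. Theorem 1 obtains the integers by a different route, from the recurrence of exact ties.

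The number theory behind that route is the classical description of the rational solutions of $a^b=b^a$, which goes back to Euler (see [16]). It lets us reduce from Hilbert's tenth problem over the integers. In particular, we do not rely on the recently announced undecidability of the problem over the rationals [13].

Two questions about the coin remain open. One is the exact degree of its validity problem. The other is whether Theorem 1 survives when plausibility is fixed to be Shannon entropy.

## References

[1] M. Abadi and J. Y. Halpern, "Decidability and expressiveness for first-order logics of probability", *Information and Computation* 112: 1–36, 1994.

[2] R. Alur and T. A. Henzinger, "A really temporal logic", *Journal of the ACM* 41: 181–204, 1994.

[3] A. Baltag, S. Rafiee Rad and S. Smets, "Learning probabilities: towards a logic of statistical learning", *TARK 2019*, EPTCS 297: 35–49, 2019.

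[4] A. Baltag, S. Rafiee Rad and S. Smets, "Tracking probabilistic truths: a logic for statistical learning", *Synthese* 199: 9041–9087, 2021.

[5] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect", *Annals of Mathematical Statistics* 37: 51–58, 1966.

[6] M. Chodil and A. Kučera, "The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable", arXiv:2504.19207, 2025.

[7] R. Durrett, *Probability: Theory and Examples*, 4th ed., Cambridge University Press, 2010.

[8] R. Fagin, J. Y. Halpern and N. Megiddo, "A logic for reasoning about probabilities", *Information and Computation* 87: 78–128, 1990.

[9] D. Harel, "Recurring dominoes: making the highly undecidable highly understandable", *Annals of Discrete Mathematics* 24: 51–72, 1985.

[10] Y. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[11] R. van der Meyden and M. K. Patra, "Undecidable cases of model checking probabilistic temporal-epistemic logic", arXiv:1511.03003, 2015.

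[12] J. S. Miller and L. S. Moss, "The undecidability of iterated modal relativization", *Studia Logica* 79: 373–407, 2005.

[13] OpenAI, "Hilbert's tenth problem over the rational numbers", preprint, github.com/openai/math, 2026.

[14] M. Sheremet, D. Tishkovsky, F. Wolter and M. Zakharyaschev, "Comparative similarity, tree automata, and Diophantine equations", *LPAR 2005*, Springer, 2005.

[15] M. Sheremet, F. Wolter and M. Zakharyaschev, "A modal logic framework for reasoning about comparative distances and topology", *Annals of Pure and Applied Logic* 161: 534–559, 2010.

[16] M. Sved, "On the rational solutions of $x^y=y^x$", *Mathematics Magazine* 63: 30–33, 1990.

## Appendix

### Proof of Proposition 3

Substitute $1/(y_i-1)$ for the $i$-th unknown of $p$ and clear denominators. This gives an equation

$$\sum_{j=1}^s\varepsilon_jm_j(y)=0,\tag{1}$$

where $\varepsilon_j=\pm1$ and the $m_j$ are monomials with coefficient 1, possibly repeated. We must express that (1) has a solution with every $y_i$ in $\{1+1/k:k=1,2,\dots\}$.

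Call an index a *register* if its interval is a single point. All constraints are homogeneous in the weights, so we fix one register and normalize its weight to 1. A *variable* is the weight of a register. We begin with one variable for each $y_i$.

Given a zero of $p$, each variable will have an intended value. This value lies in a computable compact subinterval of $(0,\infty)$ that does not depend on the zero. We add indices in groups. The intervals of each group can be placed arbitrarily near 0, so we place them to the left of all earlier intervals. For each group we check that it forces the stated relation, and that it can be satisfied when the variables have their intended values.

**Step 1: reading.** For any index $i$, variable $X$, integers $k,l\ge0$ and rational $q>0$, we can impose

$$\lambda_iz_i^k(1-z_i)^l=qX .$$

Tie $i$ at $(k,l)$ with a new register at a point $c$. It remains to make the weight of that register equal to $q'X$, where $q'=q/(c^k(1-c)^l)$.

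If $q'=1$, use a tie at $(0,0)$. Otherwise add registers at points $c_1,c_2$ with $c_2/c_1=q'$. By ties at $(0,0)$, give the first the weight of the register at $c$, and give the second the weight $X$. Then tie these two at $(1,0)$.

In particular, we can impose $Y=qX$ and $Y=q$ on variables.

**Step 2: products.** Suppose the intended values of $X,Y$ lie in $[1/C,C]$. To impose $XZ=Y^2$, take a small rational $\rho>0$ and a new index with interval $[\rho/C^2,\rho C^2]$. By Step 1, require of its weight and bias that

$$\lambda=X,\qquad\lambda z=\rho Y,\qquad\lambda z^2=\rho^2Z .$$

These equations imply $XZ=Y^2$. For intended values they are satisfied by $z=\rho Y/X$.

Taking $X=1$ gives squares and square roots. The two conditions $XY=W^2$ and $1\cdot Z=W^2$ give the product $Z=XY$. So we may introduce variables for the monomials $m_j$. Their intended values lie in some computable range $[1,C]$.

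**Step 3: the sum.** A new index with $\lambda z=X$, $\lambda(1-z)=Y$ and $\lambda=Z$ imposes $X+Y=Z$. Its bias must be $X/Z$, so we have to keep these ratios apart for different additions.

Take a large integer $G>16C^2$ and put $R_j=G^{3^j}$. Impose

$$S_0=R_0,\qquad S_{j-1}+R_j=S_j',\qquad S_j=S'_j+\varepsilon_jm_j,\qquad S_s=R_0+\dots+R_s .$$

Together these express (1). The third equation is implemented as $m_j+S_j'=S_j$ or as $m_j+S_j=S_j'$, according to the sign.

By induction, the intended values of $S_j$ and $S'_j$ lie in $[R_j/2,2R_j]$. So the two additions at stage $j$ have biases in $[\rho/(4C),4C\rho]$, with $\rho=G^{-2\cdot3^{j-1}}$ and $\rho=G^{-3^j}$ respectively. All these exponents are distinct. The intervals are therefore disjoint, and they approach 0 as $G$ grows.

**Step 4: powers.** Let $x,y,x'$ be variables, with intended values $x\in[2,3]$ and $y\in[1,3]$. We impose

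$$\mathrm{Pow}(x,y,x'):\qquad y\in\mathbb Q\ \text{ and }\ x'=x^y .$$

Let $\rho$ be a small power of $1/2$. Add indices $a,h,b$ of weight 1, with respective intervals

$$[\rho/10^5,\ \rho/50],\qquad[\rho/10,\ \rho/2],\qquad[3\rho/5,\ 4\rho].$$

Impose (R) with $i=a$ and $j=b$. For each of the three indices, read $z$ and $1-z$ into new variables. Using products and repeated square roots, require

$$z_b=x^8z_a,\qquad1-z_a=(x')^{\rho}(1-z_b),\qquad z_h=\frac{\rho y}8(1-z_h).\tag{2}$$

Given (2), the equation in (R) says $y\log x=\log x'$, and $z_h$ is rational iff $y$ is. So (R) is equivalent to $\mathrm{Pow}(x,y,x')$.

For intended values, (2) has the solution

$$z_a=\frac{x^{\rho y}-1}{x^{8+\rho y}-1},\qquad z_h=\frac{\rho y}{8+\rho y},\qquad z_b=x^8z_a .$$

As $\rho\to0$, the ratios $z_a/\rho$, $z_h/\rho$, $z_b/\rho$ converge uniformly to

$$\frac{y\log x}{x^8-1}\in[10^{-4},0.013],\qquad\frac y8\in\Big[\frac18,\frac38\Big],\qquad\frac{x^8y\log x}{x^8-1}\in[0.69,3.31].$$

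Hence the solution lies in the prescribed intervals for all $\rho$ below an absolute constant.

**Step 5: integers.** For each $y=y_i$, take new variables $x,x',x''$ and impose

$$y>1,\qquad x'=xy,\qquad\mathrm{Pow}(x,y,x'),\qquad\mathrm{Pow}(2,x,x'').$$

The first condition is a constraint (G). If $y=1+1/k$, all four are met by $x=y^k\in[2,3)$, $x'=y^{k+1}$ and $x''=2^x$.

Conversely, the conditions force $x$ and $y$ to be rational, with $x^{y-1}=y$. Write $y=1+P/Q$ with $P,Q$ coprime positive integers. Then

$$x^P=\big((P+Q)/Q\big)^Q .$$

Comparing exponents of primes shows that both $Q$ and $P+Q$ are $P$-th powers. Distinct positive $P$-th powers differ by at least $2^P-1$, which exceeds $P$ when $P\ge2$. So $P=1$, as required. ∎

### Proof of Lemma 4

We reduce from the tiling problem in Proposition 1(4).

For $x,y\ge0$, let *segment* $(x,y)$ consist of the integers whose binary expansion has length $x+y+1$ and exactly $x+1$ leading ones. The segments partition the positive integers into intervals. Call their first elements, the numbers written $1^{x+1}0^y$, *corners*. The corners with $x=0$ are the powers of two. Doubling sends segment $(x,y)$ into segment $(x,y+1)$. The segment after $(x,y)$ is $(x+1,y-1)$ if $y\ge1$, and $(0,x+1)$ if $y=0$.

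A letter consists of three bits $e,p,c$ and two tiles $A,A'$. Initial letters have $e=0$ and $p=c=1$. The relations Succ and Dbl impose the following rules on the bits:

- $e_{t+1}=1-e_t$;
- if $e_{t+1}=0$, then $p_{t+1}=0$;
- if $e_t=0$, then $c_t=p_{t+1}$;
- $p_{2t}=p_t$ and $c_{2t}=c_t$.

These rules hold exactly when $e$ marks the even numbers, $p$ the powers of two, and $c$ the corners. On the tiles, the relations impose:

- if $c_{t+1}=0$, then $(A_{t+1},A'_{t+1})=(A_t,A'_t)$;
- $A'_{2t}=A_t$, and $A_t$ fits below $A_{2t}$;
- if $c_{t+1}=1$ and $p_{t+1}=0$, then $A'_t$ fits to the left of $A_{t+1}$.

Let $F$ consist of the letters in which $p=1$ and $A$ is the designated tile.

In a solution, $A$ is constant on each segment $(x,y)$. Call its value $\tau(x,y)$. The second tile rule gives vertical matching, and shows that $A'=\tau(x,y-1)$ on segment $(x,y)$ when $y\geq1$. The third then gives horizontal matching. The condition on $F$ gives recurrence in the first column.

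Conversely, a recurring tiling $\tau$ gives a solution by the same assignments, with $A'$ arbitrary when $y=0$. ∎

### Proof of Theorem 2

For hardness, Lemma 3 lets us assume $n=3$. Given an instance of the doubling problem, we construct a formula $\Phi$ with two properties. If $\Phi$ holds in any model, the instance is solvable. If the instance is solvable, $\Phi$ holds in a countable model $(M,pla_0)$.

**Coordinates.** For $x$ of full support put

$$u(x)=\frac{x_2+x_3}{x_3},\qquad s(x)=\frac{x_3}{x_1+x_3}.$$

The chain rule for divergence gives

$$D(\nu\|x)=d(\nu_1\|x_1)+(1-\nu_1)\,d\big(1/u(\nu)\,\|\,1/u(x)\big),\tag{3}$$

$$D(\nu\|x)=d(\nu_2\|x_2)+(1-\nu_2)\,d\big(s(\nu)\,\|\,s(x)\big).\tag{4}$$

By (4), the point of the line $x_2=c$ closest to $\nu$ is the one with the same value of $s$. We call it the *projection* of $\nu$.

On that line $u=1+\kappa/s$, where $\kappa=c/(1-c)$. On the middle line $x_1=\frac12$ we have $s=1/(u+1)$. So projection from the middle line changes $u$ to

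$$T_\kappa(u)=\kappa(u+1)+1 .$$

The lines $x_2=\frac45$ and $x_2=\frac15$ give the maps $T_4$ and $T_{1/4}$, and

$$T_{1/4}(T_4(u))=u+\tfrac52 .\tag{5}$$

**The formula.** A *label* consists of a letter in $\Sigma$, a residue modulo 20, and a flag in $\{0,1,2\}$. A non-zero flag is allowed only with a letter in $F$. Let $\Gamma$ be the set of labels. Define the following subsets of $\Gamma$:

- $\mathrm{Init}$: the labels with letter in $I$ and residue 1.
- $\mathrm{Ev}$: the labels with even residue.
- $\Gamma_1$ and $\Gamma_2$: the labels with flag 1 and flag 2.
- $\mathrm{Succ}(a)$: the labels whose residue is that of $a$ plus one, and whose letter is a Succ-successor of the letter of $a$.
- $\mathrm{Dbl}(a)$: the labels whose residue is twice that of $a$, and whose letter is a Dbl-successor of the letter of $a$.
- $\mathrm{Half}(b)$, for $b\in\mathrm{Ev}$: the labels whose residue, doubled, is that of $b$.

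Let $\langle i,c\rangle$ say that $w(o_i)=c$ and the world has full support. Choose distinct rationals $\eta_a\in(\frac1{10},\frac15)$ for $a\in\Gamma$. For $a\in\Gamma$ and $b\in\mathrm{Ev}$ define the following formulas, where a set as subscript denotes a disjunction:

$$\begin{aligned}
\pi_a&:=\langle1,\tfrac12+\eta_a\rangle\lhd\langle1,\tfrac12-\eta_a\rangle,\\
X_a&:=\langle1,\tfrac12\rangle\wedge w(o_3)\le\tfrac1{200}\wedge\pi_a\wedge\bigwedge_{a'\ne a}\neg\pi_{a'},\\
Y_b&:=\langle2,\tfrac45\rangle\wedge(X_b\lhd X_{\mathrm{Ev}\setminus\{b\}}),\\
Z_a&:=\langle2,\tfrac15\rangle\wedge(X_a\lhd X_{\Gamma\setminus\{a\}}).
\end{aligned}$$

By Lemma 1, the formulas $X_a,Y_b,Z_a$ are rigid. The $X_a$ are mutually exclusive, and their worlds have $u\ge100$.

Let $\star$ denote both the point $(\frac12,\frac12,0)$ and the formula defining it. Put $\mathrm{Pos}(\varphi):=[o_3](\varphi\succ\star)$. If $\star\in M$, and $\varphi$ is rigid and implies full support, this says that $\varphi^+\ne\emptyset$.

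The formula $\Phi$ is the conjunction of the following, for all $a\in\Gamma$ and $b\in\mathrm{Ev}$.

- **(A)** $\neg K\neg\star$, and $\mathrm{Pos}(\varphi)$ for $\varphi$ each of $X_{\mathrm{Init}}\wedge w(o_3)=\frac1{200}$, $X_{\mathrm{Ev}}$, $X_{\Gamma_1}$, $Y_{\mathrm{Ev}}$ and $Z_\Gamma$.
- **(B)** $K\big(X_a\to(\langle2,\frac12\rangle\lhd X_{\Gamma\setminus\{a\}})\big)$.
- **(C)** $K\big(X_a\to(X_{\mathrm{Succ}(a)}\lhd X_{\Gamma\setminus(\mathrm{Succ}(a)\cup\{a\})})\big)$.
- **(D)** $K\big(X_a\to(Y_{\mathrm{Dbl}(a)}\lhd Y_{\mathrm{Ev}\setminus\mathrm{Dbl}(a)})\big)$.
- **(D′)** $K\big(X_b\to(Z_{\mathrm{Half}(b)}\lhd Z_{\Gamma\setminus\mathrm{Half}(b)})\big)$.
- **(F)** $K\big(\star\to\neg(X_{\Gamma_1}\lhd X_{\Gamma_2})\wedge\neg(X_{\Gamma_2}\lhd X_{\Gamma_1})\big)$.

**From a model to a solution.** Suppose $\Phi$ holds in an arbitrary model. We identify worlds on the middle line with their $u$-coordinates, and use Lemma 2 throughout.

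*Separation.* Take $x,x'\in X_\Gamma^+$ with different labels and with coordinates $u=1/r$ and $u'=1/r'$. By (B), (3), (4) and (d3),

$$\tfrac12d(r\|r')=D(x\|x')\ge\delta\big(x,\langle2,\tfrac12\rangle\big)\ge d\big(\tfrac{1-r}2\,\big\|\,\tfrac12\big)\ge\tfrac12r^2 .$$

The upper bound in (d3) now gives $(u-u')^2\ge u'-1\ge99$.

Order $X_\Gamma^+$ by $u$, and divide it into *blocks*, the maximal runs with constant label. Distinct blocks are at least 9 apart. So they form a finite or infinite sequence $P_1<P_2<\cdots$, and only finitely many meet any bounded interval. Let $a_t$ be the label of $P_t$. By (A), $a_1\in\mathrm{Init}$ and there are at least two labels.

*Successor.* We show by induction that $P_{t+1}$ exists and $a_{t+1}\in\mathrm{Succ}(a_t)$. In particular, $a_t$ has residue $t$.

Take $x\in P_t$. By (d1) and separation, the finite minimum of $\delta(x,X_a)$ over $a\ne a_t$ can be attained only by the label of an adjacent block. By (C), it is attained by a label in $\mathrm{Succ}(a_t)$. The preceding block, if there is one, has residue $t-1\not\equiv t+1\pmod{20}$. So this label belongs to $P_{t+1}$.

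*Doubling.* Choose $x^t\in P_t$ for each $t$, and put $v_t=u(x^t)$. Write $Q_j=P_{2j}$ and

$$W_j=[\sup Q_{j-1},\ \inf Q_{j+1}],$$

reading $\sup Q_0$ as 1. These closed intervals form a locally finite family. If $j'\ge j+3$, then $W_j$ lies strictly to the left of $W_{j'}$.

If $y\in Y_b^+$, then some $Q_j$ with label $b$ is closest to $y$ among the even blocks. By (3) and (d1), this implies $u(y)\in W_j$.

By (A) and (D), the function $D(x^i\|\cdot)$ has a finite minimum on the closure of $Y_{\mathrm{Ev}}^+$, attained at some point $y^i$ in the closure of $Y^+_{\mathrm{Dbl}(a_i)}$. This point has full support. By local finiteness, there is an index $f(i)\geq 1$ with

$$u(y^i)\in W_{f(i)}\quad\text{and}\quad a_{2f(i)}\in\mathrm{Dbl}(a_i).$$

Comparing residues gives $f(i)\equiv i\pmod{10}$. We will show that $f(i)=i$.

By (4) and (d2), closest points move monotonically, so $u(y^i)\le u(y^{i+1})$. Hence $f(i+1)\ge f(i)-2$, and the congruence improves this to $f(i+1)\ge f(i)+1$. In particular, $f(i)\ge i$.

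Next we claim that $u(y^i)<T_4(v_{i+3})$. Otherwise $y^i$ lies weakly between the projection of $x^{i+3}$ and its closest point $y^{i+3}$. By (d1), $y^i=y^{i+3}$. This is impossible, because $W_{f(i)}$ and $W_{f(i+3)}$ are disjoint. Since $u(y^i)\ge\sup Q_{f(i)-1}$, the claim gives

$$v_{2(f(i)-1)}<T_4(v_{i+3})\qquad\text{whenever }f(i)\ge2.\tag{6}$$

Repeat this argument using (D′) and the formulas $Z_a$, with $x^{2j}$ in place of $x^j$ and with $Q_j=P_j$. It yields indices $g(j)\equiv j\pmod{10}$ such that $g(j)\ge j$ and

$$v_{g(j)-1}<T_{1/4}(v_{2(j+3)})\qquad\text{whenever }g(j)\ge2.\tag{7}$$

Suppose $f(i)\ne i$, so that $f(i)\ge i+10$. Apply (7) with $j=i+5$, followed by (6) and (5):

$$v_{i+4}\le v_{g(i+5)-1}<T_{1/4}(v_{2(i+8)})<T_{1/4}(v_{2(f(i)-1)})<v_{i+3}+\tfrac52 .$$

This contradicts separation. Therefore $a_{2i}\in\mathrm{Dbl}(a_i)$ for all $i$.

*Recurrence.* On the middle line, $D(\star\|x)=-\frac12\log(1-1/u(x))$ is strictly decreasing in $u$. By (A), some block has a non-zero flag. If there were a last such block, its flag would be strictly closer to $\star$ than the other non-zero flag. Lemma 2(1) would then contradict (F). So infinitely many $a_t$ have their letter in $F$, and the letters of $a_1,a_2,\dots$ form a solution.

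**From a solution to a model.** Let $\gamma$ be a solution. Put $u_t=100t^2$, and let $x^t$ be the point of the middle line with coordinate $u_t$. Let $a_t$ have letter $\gamma_t$ and residue $t$. Its flag is 0 if $\gamma_t\notin F$. The remaining flags will be chosen at the end, with both 1 and 2 occurring.

Let $M$ consist of:

- $\star$ and all the points $x^t$;
- for each label $a$ and each $t$, the point with $u=u_t$ whose first coordinate is $\frac12+\eta_a$ if $a=a_t$, and $\frac12-\eta_a$ otherwise;
- the projections of each $x^t$ to the lines $x_2=\frac12$ and $x_2=\frac45$;
- the projection of each $x^{2t}$ to the line $x_2=\frac15$.

Every world other than $\star$ has full support, and hence positive plausibility. It also has third coordinate below $1/100$, so it lies on exactly one of the lines in use.

We have $d(\frac12\|\frac12+\eta)=d(\frac12\|\frac12-\eta)$. So (3) and Lemma 2 show that $\pi_a$ holds at $x^t$ iff $a=a_t$. Thus $\|X_a\|=\{x^t:a_t=a\}$.

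We need two estimates. First, for $u\in[u_t,u_t+5]$ we have $(u_{t+1}-u)/u_{t+1}\ge1/(2t)$. So (d3) gives

$$d(1/u\,\|\,1/u_t)\le\frac{25}{99u^2},\qquad d(1/u\,\|\,1/u_{t+1})\ge\frac1{8t^2u}\ge\frac{12}{u^2}.\tag{8}$$

Second, let $\chi(y)=y-1-\log y$. For $y>1$, this function is increasing and satisfies $\chi(1/y)<\chi(y)$. Also $u_{t+1}/u_t<u_t/u_{t-1}$ for $t\ge2$. With $r=1/u_t$, the integral formula for $d$ therefore gives

$$d(r\,\|\,1/u_{t+1})\le\frac r{1-r}\,\chi\Big(\frac{u_t}{u_{t+1}}\Big)<\frac r{1-r}\,\chi\Big(\frac{u_t}{u_{t-1}}\Big)\le d(r\,\|\,1/u_{t-1}).$$

So $x^{t+1}$ is strictly closest to $x^t$ among the other $X_\Gamma$-worlds. This proves (C).

By (8), $D(x^t\|x^{t+1})\ge6/u_t^2$. By (d3), the projection of $x^t$ to $x_2=\frac12$ has divergence at most $1/u_t^2$ from $x^t$. This proves (B).

The projection of $x^t$ to $x_2=\frac45$ has coordinate $T_4(u_t)=u_{2t}+5$. By (8), it satisfies $Y_b$ exactly for $b=a_{2t}$. Likewise, the projection of $x^{2t}$ to $x_2=\frac15$ has coordinate $u_t+\frac54$, and satisfies $Z_a$ exactly for $a=a_t$. Each projection is isolated on its line, and is the strictly closest world on that line to the point projected. This proves (D) and (D′). Condition (A) is now immediate.

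It remains to choose the flags so that (F) holds. Let $A=\{t:\gamma_t\in F\}$. Under $\star$, almost surely $o_3$ never occurs, and the number $k$ of occurrences of $o_2$ runs through all natural numbers. Up to a factor independent of $t$, the updated plausibility of $x^t$ is

$$q_k(t)=pla_0(x^t)(1-1/u_t)^k .$$

For fixed $k$, this tends to $pla_0(\star)$ as $t\to\infty$. There are two cases.

- Suppose that $\sup_{t\in A}q_k(t)$ is not attained, for infinitely many $k$. For these $k$ the supremum equals the limit. Split $A$ into any two infinite parts. For these $k$, no member of either part beats all members of the other.
- Otherwise, for all large $k$ the supremum is attained at some $t_k\in A$. Since $q_k(t')/q_k(t)\to\infty$ as $k\to\infty$ whenever $t'>t$, we have $t_k\to\infty$. Split $A$ into two parts, each containing $t_k$ for infinitely many $k$.

Give the two parts flags 1 and 2. In both cases, each of $X_{\Gamma_1}\succ X_{\Gamma_2}$ and $X_{\Gamma_2}\succ X_{\Gamma_1}$ almost surely fails infinitely often. So (F) holds.

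Hence $\neg\Phi$ is valid over the given class iff the instance has no solution. Lemma 4 gives $\Pi^1_1$-hardness.

**The upper bound.** We first show that a formula true in $(M,pla)$ is true in a countable submodel with the same map.

Only countably many models arise from $(M,pla)$ by finite sequences of observations and announcements. For each of these models, each formula $\theta$ and each sample $\sigma$, choose a countable subset of $\|\theta\|$ that is cofinal in the ranking by $pla_\sigma$. Let $M_0$ contain all these sets and the world of evaluation.

By induction on formulas, restricting any of the updated models to $M_0$ preserves truth at the remaining worlds. For $K$, every non-empty truth set meets $M_0$. For belief, $B(\varphi\mid\psi)$ is equivalent to $(\varphi\wedge\psi)\succ(\neg\varphi\wedge\psi)$, and such comparisons are unchanged on passing to cofinal subsets. The same applies to $B(\varphi\mid o)$. The cases of the updates and of $L$ follow directly from the induction hypothesis.

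So satisfiability asserts the existence of three countable objects:

- a sequence of worlds;
- a code for $pla$, as a rapidly converging sequence of rational polynomials in the uniform or $C^1$ norm (no code is needed for entropy);
- a table of truth values, indexed by formulas, worlds and finite update sequences, that obeys the semantic clauses and makes the given formula true at some world.

All the conditions are arithmetical in these objects. In particular, the probability in the clause for $L$ is the supremum over $N$ of the infimum over $N'\geq N$ of the probability that $\varphi$ holds at all times from $N$ to $N'$. That last probability is a finite sum determined by the table and the world.

Satisfiability is therefore $\Sigma^1_1$, and validity is $\Pi^1_1$, over each of the three classes. ∎
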